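# A Constant Factor Approximation Algorithm for the Disjoint k-Tree Cover Problem in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Disjoint $k$-Tree Cover Problem, the terminals of an undirected graph with nonnegative edge costs must be covered by at most $k$ vertex-disjoint trees, and the cost of the most expensive tree is to be minimized. We give a deterministic polynomial time algorithm whose approximation ratio is an absolute constant, with $k$ part of the input. The best previous ratios were linear in $k$, even when every vertex is a terminal.

## 1 Introduction

An instance of the Disjoint $k$-Tree Cover Problem consists of an undirected graph $G=(V,E)$ with nonnegative edge costs $c$, a terminal set $S\subseteq V$ and an integer $k$. A solution is a family of at most $k$ vertex-disjoint trees of $G$ covering $S$, and its value is the largest cost of a tree. If the trees may overlap, Even et al. achieve ratio $4+\epsilon$ ([EGKRS04]), which Khani and Salavatipour improved to 3 ([KS14]). Hauptmann, Kühl, Schmied and Viehmann studied the disjoint version on dense and geometric instances and left the general case as the open entry of their table of results ([HKSV]).

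The case $S=V$ is known as the Min-Max Balanced Spanning Forest Problem ([MNW17]). Davari, Moura and Yaman gave a $k$-approximation for it ([DMY25]). Qiao, Chen, Lin and Wang obtained ratio $(3/4+\epsilon)k$ for $k\ge 6/\epsilon$, in time $|V|^{O(k/\epsilon)}$ ([QCLW26]). They also proved APX-hardness, and ratio 3 on complete metric graphs. For arbitrary $S$, ratio $2k$ follows from the 2-approximation for the $k$-Steiner Forest Problem ([R94]). If $S=V$ and the weights are on the vertices instead of the edges, Casel et al. obtain ratio 3 with their balanced crown decomposition ([CFINZ21]).

In this paper we give a constant factor approximation for general graphs and arbitrary terminal sets. The algorithm uses at most $k$ trees. By APX-hardness, only the value of the constant can be improved unless P = NP.

| Disjoint $k$-Tree Cover in general graphs | Previous ratio, polynomial time | This paper |
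|---|---|---|
| $S=V$ | $k$ [DMY25] | $O(1)$ |
| arbitrary $S$ | $2k$, from [R94] | $O(1)$ |

Table 1: Approximation ratios when $k$ is part of the input.

The difficulty is that a cheap tree may have a vertex with many small branches, and then it cannot be cut into few disjoint cheap pieces. One can block this vertex and reconnect the branches, but this changes the costs and may overload another vertex. Our main step is a greedy phase which blocks only $O(k)$ vertices in total. It is guided by a list of forests in which every vertex has small average load. This gives $O(k)$ trees, and a second procedure reduces their number to $k$.

We use the decomposition of [CFINZ21] as a subroutine. The rings in Section 5 are a form of the moats of the primal-dual method ([GW95]), and the uncrossing there is that of Svitkina and Tardos ([ST04]). The terminal values in Section 4 play the role of the dual variables in [JV01]. The problem solved there is a min-sum, multi-depot relative of routing with non-uniform speeds ([GMNR10]).

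Section 2 contains a reduction to unit costs and the known results that we need. Section 3 shows how to make trees disjoint, and Section 4 constructs the list of forests. Section 5 gives the solution with $O(k)$ trees, and Section 6 the final algorithm.

## 2 Reduction and Tools

### 2.1 Reduction to Unit Costs

A *connected set* is a nonempty vertex set that induces a connected subgraph. A *$(k,B)$-cover* of $S$ is a family of at most $k$ pairwise disjoint connected sets, each with at most $B$ vertices, whose union contains $S$. To *guess* a parameter means to try its polynomially many values, abort runs that exceed the time bound, and keep the best feasible output.

Consider a feasible instance with $n$ vertices. The case $OPT=0$ is solved by the components of the zero-cost edges. Otherwise guess $L$ with $OPT\le L<2\,OPT$ among the numbers $2^jc(e)$, $0\le j\le\lceil\log_2 n\rceil$. Delete the edges of cost more than $L$, and replace every other edge $e$ by a path with $\lfloor nc(e)/L\rfloor+9$ edges. Let $B$ be the power of two in $[10n,20n)$.

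An optimum solution becomes a $(k,B)$-cover. Conversely, take a connected set that contains a terminal and has at most $\gamma B$ vertices. Repeatedly deleting subdivision leaves from a spanning tree of it gives a tree of the original graph with cost at most $\gamma BL/n\le 40\gamma\,OPT$.

Hence from now on $G$ is unweighted, $B\ge2$ is a power of two, distinct terminals have distance more than 8, and $S$ has a $(k,B)$-cover. We must find a $(k,O(B))$-cover in time polynomial in $|V|$, $k$ and $B$. All constants in $O(\cdot)$ are absolute.

### 2.2 Known Results

The first tool is the 2-approximation for the quota tree problem. A prescribed vertex is enforced by adding a large number to both its value and the quota.

**Lemma 2.1** ([G05], [JMP00]). *Let the vertices have nonnegative, polynomially bounded integer values. There is a polynomial time routine $\mathrm{Quota}(s,r,q)$ that either fails or returns a connected set containing $s$ with at most $2r$ vertices and value at least $q$. It does not fail if such a set with at most $r$ vertices exists.*

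The second is the rounding theorem of Karp et al., applied with one additional row of entries $-\Delta$ for each job.

**Lemma 2.2** ([KLRTVV87]). *Suppose each of several jobs has an explicit probability distribution on nonnegative vectors of $\ell_1$-norm at most $\Delta$. In polynomial time one can choose a vector from each support such that, in every coordinate, the sum exceeds the expected sum by at most $\Delta$.*

The third is the multiplicative weights method. To obtain integer prices, replace its current distribution $\pi$ by $p_i=\lfloor4mN\pi_i\rfloor+1$, which causes an error of at most $1/4$.

**Lemma 2.3** (cf. [AHK12]). *Let each object of some class have a vector in $[0,N]^m$, and let $t\in[0,N]^m$. Suppose that for every $p\in\{1,\dots,4mN+1\}^m$ an oracle returns an object whose vector $x$ satisfies $p\cdot x\le p\cdot t$. Then $\mathrm{poly}(m,N)$ time and oracle calls give a list of objects whose average vector exceeds $t$ by at most 1 in every coordinate.*

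**Theorem 2.4** (Balanced crown decomposition, [CFINZ21, Theorem 7]). *Let a graph have positive rational vertex weights, and let each of its components weigh at least $\lambda$. In polynomial time its vertices can be partitioned into heads, crown components and body parts such that:*

- *Each body part is connected and has weight in $[\lambda,3\lambda]$.*
- *Each crown component is connected, weighs less than $\lambda$, and has only heads as neighbours.*
- *Each crown component is assigned to an adjacent head. The star of a head, consisting of the head and its assigned components, weighs at least $\lambda$.*

## 3 Making Trees Disjoint

### 3.1 Dispersed Sets

Let $D\subseteq V$ carry positive weights and fix a threshold $\lambda$. A component is *light* if it weighs less than $\lambda$. Some nonempty subsets of $D$ are designated as *anchors*. We call $D$ *$\gamma$-dispersed* if, for every $Z\subseteq V$, the light components of $G[D\setminus Z]$ that contain no entire anchor have total weight at most $\gamma\lambda|Z|$. *Truncating* the weights, that is, lowering those above $\lambda$ to $\lambda$, does not affect this property.

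Suppose $D$ is $\gamma$-dispersed and its weights are truncated. We partition it as follows. The light components of $G[D]$ contain anchors (take $Z=\emptyset$), and they become parts. Apply Theorem 2.4 to the other components and keep the body parts. Each head retains a minimal subfamily of its crown components that brings its weight to at least $\lambda$. This weight is at most $2\lambda$. Every released crown component that contains an anchor becomes a part.

Consider the remaining crown components. For any set $Z$ of heads, those whose neighbours all lie in $Z$ weigh at most $\gamma\lambda|Z|$ in total. By max-flow min-cut they can be assigned fractionally to adjacent heads, with load at most $\gamma\lambda$ per head. Lemma 2.2 makes the assignment integral, with load at most $(\gamma+1)\lambda$. This proves:

**Lemma 3.1.** *A $\gamma$-dispersed set can be partitioned in polynomial time into connected sets of truncated weight at most $(\gamma+3)\lambda$, each of which has truncated weight at least $\lambda$ or contains an anchor.*

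For example, take $m$ connected sets of size at most $\lambda$, with each vertex in at most $\gamma$ of them. Use unit weights, and use the sets as anchors. Their union is $\gamma$-dispersed, because a vertex of an anchor-free component lies in a set that meets $Z$. Suppose $a$ of the resulting parts contain anchors. The other parts have at least $\lambda$ vertices each and are covered by at most $m-a$ of the sets, so there are at most $m-a$ of them.

**Corollary 3.2.** *Given $m$ connected sets of size at most $\lambda$, with each vertex in at most $\gamma$ of them, an $(m,(\gamma+3)\lambda)$-cover of their union can be computed in polynomial time.*

### 3.2 An Insertion Procedure

We now keep a growing set $D$ dispersed by *blocking* a small set $H\subseteq D$. Fix $\lambda$ and $\eta\ge1$, and start with $D=H=\emptyset$. An *insertion* adds a connected set $A\subseteq V\setminus H$ to $D$, which $A$ may intersect. It raises the weights in $A$ by at most $\eta\lambda$ in total. Afterwards all weights in $A$ must be positive and sum to at least $\lambda$.

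Newly added weight is called *loose* until the following procedure declares it *settled*. The procedure runs after each insertion.

**Algorithm Block**

1. Declare all weight in the light components of $G[D\setminus H]$ settled.
2. Apply Theorem 2.4 to the other components of $G[D\setminus H]$.
3. By a maximum flow computation, look for a set $Z$ of heads such that the crown components whose adjacent heads all lie in $Z$ carry loose weight more than $\lambda|Z|$.
4. If there is one, add $Z$ to $H$ and go to Step 1. Otherwise stop.

**Analysis.** Adding $Z$ to $H$ settles more than $\lambda|Z|$ weight. Hence $|H|\le\eta b$ after $b$ insertions. We show that two properties hold whenever the procedure stops.

(a) For every $Z\subseteq V$, the light components of $G[D\setminus(H\cup Z)]$ carry loose weight at most $5\lambda|Z|$.

(b) The settled weight can be routed fractionally along paths of $G[D]$, each ending at its first vertex in $H$. Less than $\lambda$ uses any vertex outside $H$, and at most $(\eta+6)\lambda$ ends at any vertex of $H$.

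For (a), use the last decomposition. All loose weight outside $H$ lies in its body parts and stars. These are disjoint connected sets of weight at least $\lambda$, so a light component of $G[D\setminus(H\cup Z)]$ can only meet those that meet $Z$. Let $Z'$ be the set of heads whose stars meet $Z$, so that $|Z'|\le|Z|$. There are three contributions.

- Body parts and crown components that meet $Z$ contribute at most $3\lambda|Z|$.
- Heads inside light components belong to $Z'$ and contribute at most $\lambda|Z|$.
- If a crown component lies inside a light component, each adjacent head is in $Z$ or in that component, and hence in $Z'$. By the stopping rule, such crown components carry loose weight at most $\lambda|Z'|$.

For (b), use induction. Let $D_0,H_0$ be the sets before the insertion, and let $N=H\setminus H_0$. The procedure never splits a light component, so the newly settled weight lies in light components of the final graph $G[D\setminus H]$.

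For $Z\subseteq N$, consider those of them whose neighbours in $N$ all lie in $Z$. They are components of $G[D\setminus(H_0\cup Z)]$, and they meet $D_0$ in components of $G[D_0\setminus(H_0\cup Z)]$ that were light. By (a) for the previous state, their newly settled weight is at most $5\lambda|Z|+\eta\lambda$. If $Z=\emptyset$ it is zero, because $A$ is connected, avoids $H_0$ and weighs at least $\lambda$.

By max-flow min-cut, we can therefore route the newly settled weight within its components to $N$, with at most $(\eta+5)\lambda$ per vertex of $N$. Cutting the old paths at their first vertex in $N$ adds less than $\lambda$ at each such vertex. If a new path uses $v\notin H$, then $v$ lies in a light component of $G[D\setminus H]$, and all paths through $v$ start in that component. This proves (b).

Now take the vertices of $H$ as anchors. An anchor-free light component of $G[D\setminus Z]$ is a component of $G[D\setminus(H\cup Z)]$, and its settled weight is routed through $Z$. By (a) and (b), $D$ is $(\eta+11)$-dispersed. Lemma 3.1 gives at most $\eta b$ parts of weight at least $\lambda$ and at most $|H|$ other parts.

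**Lemma 3.3.** *After $b$ insertions, $|H|\le\eta b$, and $D$ can be partitioned into at most $2\eta b$ connected sets of truncated weight at most $(\eta+14)\lambda$. All steps take polynomial time.*

## 4 A Fractional Solution

### 4.1 Forests with Priced Roots

Let $Z=\{z_1,\dots,z_m\}$ be a set of roots with integer prices $p_1\ge\dots\ge p_m\ge1$. A *$Z$-forest* consists of disjoint connected sets $A_1,\dots,A_m$ that cover $S$, with $z_j\in A_j$. Its *price* is $\sum_jp_j(|A_j|-1)$. We assume that one exists and approximate the minimum price.

We work in $G-Z$ and ignore terminals in $Z$. Let $d_j(s)$ be the least number of vertices on a path from $s$ to a neighbour of $z_j$. We first compute values $a_0\ge a_1\ge\dots\ge a_m$ on the terminals, starting from $a_0=\infty$. Non-terminals have value zero.

**Algorithm Terminal-Values**

For $j=1,\dots,m$:

1. Set $a_j(s):=a_{j-1}(s)$ if $d_j(s)=\infty$, and $a_j(s):=p_j$ otherwise.
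2. For the phases $r=1,2,4,\dots$ and each terminal $s$ with $r<d_j(s)<\infty$: while $a_j(s)<a_{j-1}(s)$ and $\mathrm{Quota}(s,r,p_jr)$ fails, increase $a_j(s)$ by one.

Quota is run with the current values $a_j$ in the component of $s$, where they are all finite. It succeeds at the latest when $a_j(s)=p_jr$.

**Lower bound.** Let $C$ be a component of $G[A_j\setminus\{z_j\}]$ in an optimum $Z$-forest. In stage $j$, its terminals are raised only in phases $r<|C|$. A walk around a spanning tree of $C$ has fewer than $2|C|$ positions. Place each terminal at one of its occurrences.

For each $r$, cut the walk into intervals of $r$ consecutive positions, the last possibly shorter. These intervals form a dyadic hierarchy. Mark an interval of phase $r$ if a terminal placed in it is raised in phase $r$.

The maximal marked intervals are disjoint and contain all raised terminals, and their numbers $r$ sum to at most $3|C|$. A maximal marked interval receives no increment after its own phase. Just before its last increment Quota failed, so its value was less than $p_jr$. Terminals that are never raised have value $p_j$. Hence $a_j(C)\le4p_j|C|$. Since $a_m\le a_j$, the total $a_m(S)$ is at most four times the optimum price.

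**Construction.** Let $j(s)$ be the last $j$ with $a_j(s)<a_{j-1}(s)$. Start with $A_j=\{z_j\}$ for all $j$, and process the terminals in order of decreasing $j(s)$. Let $R$ be the set of non-root vertices covered so far. Suppose the current terminal $s$ is not in $R$, and put $j=j(s)$.

For each power of two $r$ with $1\le r<d_j(s)$, stage $j$ found a connected set $Q_r\ni s$ with $|Q_r|\le2r$ and $a_j(Q_r)\ge p_jr$. The set $Q_{1/2}=\{s\}$ satisfies the same bounds. For the first power of two $r\ge d_j(s)$, let $Q_r$ be a shortest path from $s$ to a neighbour of $z_j$.

Take the least $r\ge1$ such that $Q_r$ meets $R$ or $r\ge d_j(s)$. Within $Q_r$, take a path from $s$ that avoids $R$ and ends next to $R$ or to $z_j$. Add this path and $Q_{r/2}$ to the set $A_i$ so reached. By induction $i\ge j$, so the price grows by at most
$$3rp_j\le 6\,a_j(Q_{r/2}).$$
Every terminal $s'$ of $Q_{r/2}$ was uncovered. Thus $j(s')\le j$, which means $a_j(s')=a_m(s')$, and $s'$ is never charged again. The total price is at most $6a_m(S)$.

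**Lemma 4.1.** *If a $Z$-forest exists, one of price at most 24 times the minimum can be computed in time polynomial in $|V|$ and $p_1$.*

### 4.2 Balancing the Loads

For a rooted forest $F$ in $G$, let $\ell_F(v)$ be the number of descendants of $v$, including $v$. It is zero for $v\notin F$. Let $\Phi(F)$ be the number of vertices of $F$ plus $B$ times the number of its roots. We apply Lemma 2.3 to the rooted forests containing $S$, with coordinates $\ell_F(v)$ and $\Phi(F)$. Let $p(v)$ and $p_0$ be the corresponding prices, and put $\Pi=p(V)+kp_0$.

Let $Z=\{v:p(v)>p_0\}$, with root prices $p(v)$. Add a root $\rho$ of price $p_0$, joined to each vertex of $G$ by a separate path with $B$ inner vertices. Take a $(k,B)$-cover. Split each of its sets that meets $Z$ into connected sets with exactly one vertex of $Z$, and attach each of its other sets to $\rho$. This gives a $(Z\cup\{\rho\})$-forest of price at most $2B\Pi$. Lemma 4.1 therefore finds one of price $P\le48B\Pi$.

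Take spanning trees of its sets, rooted at $Z\cup\{\rho\}$, and delete the auxiliary vertices. Every remaining tree whose root is outside $Z$ has paid for a full auxiliary path. So the resulting forest $F$ satisfies
$$p_0\Phi(F)\le P+(B+1)p_0|Z|=O(B\Pi).$$

While some non-root vertex has load at least $B$, detach a lowest such vertex from its parent and make it a root. The detached trees are disjoint, so $\Phi$ at most doubles. Summing separately over the non-roots, the roots in $Z$ and the other roots gives
$$\sum_vp(v)\ell_F(v)\le Bp(V)+(P+p(V))+p_0|V(F)|=O(B\Pi).$$
This is the oracle required by Lemma 2.3. By repeating the list we may assume that its length is a multiple of 8.

**Lemma 4.2.** *In polynomial time one can compute rooted forests $F_1,\dots,F_M$, each containing $S$, with $M$ a multiple of 8. The average of $\Phi(F_i)$ is $O(kB)$, and for every vertex $v$ the average of $\ell_{F_i}(v)$ is $O(B)$.*

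## 5 A Solution with O(k) Trees

Fix the forests of Lemma 4.2. A *token* is a pair $(i,e)$ with $e\in E(F_i)$. It lies on $e$ and has *mass* $1/M$. The total mass is $O(kB)$. We maintain a growing set $H$ of blocked vertices, and $d$ denotes distance in the current graph $G-H$.

### 5.1 Closed Sets

For $U\subseteq V\setminus H$, let $\delta(U)$ be the mass on the edges between $U$ and $V\setminus(U\cup H)$, and let
$$\mu(U)=\frac1M\sum_i\Big(|U\cap \mathrm{roots}(F_i)|+\frac{|U\cap V(F_i)|}{B}\Big).$$
The function $\mu$ is additive, with total $O(k)$. Call $U$ *closed* if $g(U):=\delta(U)+\mu(U)\le1/2$. A terminal outside $H$ is *open* if it lies in no closed set. Let $S_H$ be the set of open terminals. It is found by one minimum cut computation per terminal.

When $H$ grows, a closed set with the new blocked vertices removed is still closed. So $S_H$ can only shrink.

We can cover the terminals that are not open directly. Choose a closed set for each such terminal outside $H$. Since
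$$g(U\setminus U')+g(U'\setminus U)\le g(U)+g(U'),$$
one of two intersecting closed sets can be replaced by its difference with the other. This preserves their union and reduces their total size. We may thus assume that the chosen sets are disjoint.

An index $i$ is *good* for $U$ if $F_i$ has no edge counted in $\delta(U)$, no root in $U$, and at most $B$ vertices in $U$. The fraction of other indices is at most $g(U)\le 1/2$. For good $i$, the path from a vertex of $F_i$ in $U$ towards its root stays in $U$ until it reaches some $h\in H$. Count these vertices for each $h$. This gives a vector of $\ell_1$-norm at most $B$.

If each $U$ chooses a good index uniformly, the expected total at $h$ is at most $\frac2M\sum_i\ell_{F_i}(h)=O(B)$. Apply Lemma 2.2 and join the chosen vertices to their vertices $h$.

**Lemma 5.1.** *For every $H$, an $(|H|,O(B))$-cover of $S\setminus S_H$ can be computed in polynomial time.*

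### 5.2 Clusters and Claims

**Clusters.** For $r=1,2,4,\dots,B$, link two open terminals if their distance is at most $8r$. The resulting components are the *clusters of scale $r$*. Clusters of different scales are regarded as different, and $r_X$ denotes the scale of $X$. The children of $X$ are the clusters of scale $r_X/2$ that it contains. The *volume* $W(X)$ is the sum of the scales of $X$ and all its descendants. The *territory* of $X$ is
$$N(X)=\{v:d(v,X)\le4r_X\}.$$
Territories of the same scale are disjoint, and the territory of a child lies in that of its parent.

A *unit* is a maximal cluster of volume at most $B$. The clusters *of* a unit are the unit and its descendants. Clusters of scale 1 are single terminals, and clusters of scale $B$ have volume more than $B$. So the units partition $S_H$, each unit has a parent, and the territories of the units are disjoint. We fix a *representative* terminal in each unit.

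The children of a cluster $X$ can be joined inside $N(X)$ by paths of length at most $8r_X$, one for each child except the first. Hence each unit $Y$ has a connected set $T_Y$ with
$$Y\subseteq T_Y\subseteq N(Y),\qquad |T_Y|\le17\,W(Y).$$

**Rings.** The *ring* of $X$ consists of the edges that join a vertex at distance $t$ from $X$ to one at distance $t+1$, for $r_X\le t<2r_X$. Each end $y$ of such an edge satisfies $d(y,S_H)=d(y,X)$. The end nearer to $S_H$ therefore determines $r_X$ and $X$, so all rings are disjoint.

A unit $Y$ is *rich* if $\mu(N(Y))\ge1/4$. There are $O(k)$ rich units. Let $X$ be a cluster of a unit that is not rich. For $r_X\le t<2r_X$, the set $\{v:d(v,X)\le t\}$ is not closed and has $\mu<1/4$, so it has $\delta>1/4$. Thus
$$\text{the ring of }X\text{ has mass more than }r_X/4.\tag{1}$$
It follows that the total volume of all units is $O(kB)$.

**Claims.** During the algorithm, clusters will *claim* tokens in their rings. A claim records the scale $r$ of the cluster and a shortest path $P$ from the nearer end $y$ of the token's edge to the cluster. The last vertex $u$ of $P$ is the *owner*. At that moment the length of $P$ is $|P|=d(y,S_H)\in[r,2r)$.

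The claim is *valid* as long as $P$ avoids $H$, even if its owner is no longer open. It is *available* to a current cluster $X$ if it is valid and
$$d(u,X)\le4r_X\quad\text{and}\quad r_X/2<r+d(u,S_H)\le6r_X.$$
The second condition allows at most four scales, and the first allows one cluster per scale. So a claim is available to at most four clusters.

Suppose a token with a valid claim now lies in the ring of $X$. Then $d(y,S_H)=d(y,X)\in[r_X,2r_X]$. Since $S_H$ shrinks and distances grow, $r\le|P|\le2r_X$. As $P$ still avoids $H$, we get $d(u,X)\le4r_X$ and $r+d(u,S_H)\le6r_X$. We also get $r_X\le d(y,S_H)<2r+d(u,S_H)$. Hence the claim is available to $X$.

Call $X$ *paid* if the claims available to it have mass at least $r_X/8$. With (1) we obtain:

**Lemma 5.2.** *Each claim is available to at most four clusters. If $X$ is an unpaid cluster of a unit that is not rich, then the tokens in its ring without a valid claim have mass at least $r_X/8$.*

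A unit that is not rich is *old* if the scales of its paid clusters make up at least half of its volume. Otherwise it is *new*.

### 5.3 The Greedy Phase

We run the insertion procedure of Section 3.2 with $\eta=4000$ and $\lambda=\eta B$. Put $K=16\eta$. The weight of a vertex of $D$ is 1 plus the mass of all claims that it has ever owned.

**Algorithm Greedy-Claims**

Start with $D=H=\emptyset$ and no claims. Repeat the following round.

1. Compute the clusters and units for the current $H$. Give the representative of each new unit $Y$ the value $W(Y)$, and all other vertices the value 0.
2. Run $\mathrm{Quota}(v,100KB,KB)$ in $G-H$ for every $v\notin H$. If all runs fail, stop.
3. Take a returned set. Select new units represented in it, of total volume between $KB$ and $2KB$. Let $A$ be the union of the returned set and their sets $T_Y$.
4. Each unpaid cluster $X$ of a selected unit claims tokens of mass exactly $r_X/8$ from its ring, among those without a valid claim.
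5. Insert $A$ and run Algorithm Block.

**Analysis.** Step 4 is possible by Lemma 5.2. It claims mass between $KB/16=\lambda$ and $KB/4$, and all owners lie in $A$. Since $|A|\le234KB$, the added weight is at most $235KB\le\eta\lambda$. So Step 5 is an insertion in the sense of Section 3.2.

The main point is that blocking a vertex invalidates little mass. At any moment, fix $h\notin H$ and a scale $r$. Consider the valid claims of scale $r$ whose owners are within distance $2r$ of $h$, and suppose there are some. Take the last round in which one of them was made, say by the cluster $X$ with owner $u^*$. Distances in that round were no larger than they are now, so all these owners were within distance $4r$ of $u^*$.

- The claims among them from earlier rounds were valid then and satisfied $r\le r+d(u,S_H)\le5r$. So they were available to $X$. As $X$ was unpaid, their mass is less than $r/8$.
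- The claims among them from that round have owners in $X$, and so were made by $X$. Their mass is at most $r/8$.

Summing $r/4$ over all scales gives less than $B/2$. Consequently each newly blocked vertex invalidates mass at most $B/2$, and each vertex owns valid mass at most $B/2$.

After $b$ rounds, the mass of all claims made is at least $b\lambda=\eta bB$. A token has at most one valid claim, so the valid mass is $O(kB)$. By Lemma 3.3,
$$\eta bB\le O(kB)+|H|B/2\le O(kB)+\eta bB/2.$$
Hence $b=O(k)$. The truncated weight of a vertex of $D$ is at least 1 and at least the valid mass that it owns. Lemma 3.3 now gives:

**Lemma 5.3.** *The greedy phase stops after $O(k)$ rounds, with $|H|=O(k)$. The set $D$ can then be partitioned into $O(k)$ connected parts, each having $O(B)$ vertices and owning valid mass $O(B)$.*

### 5.4 The Completion Phase

It remains to cover $S_H$ for the final set $H$.

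**Old units.** For an old unit $Y$, consider all pairs consisting of a paid cluster of $Y$ and a claim available to it. Their total mass is at least $W(Y)/16$. Choose one pair uniformly, and assign $Y$ to the part of $D$ that contains the owner. By Lemma 5.2, the expected volume assigned to a part is at most 64 times its valid mass. Lemma 2.2 gives an assignment in which every part receives volume $O(B)$.

Enlarge each part by the sets $T_Y$ of its units and by shortest paths from these units to the chosen owners. Such a path lies in $N(Y)$ and has length at most $4W(Y)$. We call the enlarged parts *districts*. There are $O(k)$ districts, each is connected and has $O(B)$ vertices, and each vertex lies in at most two.

**Ears.** We order the units recursively. Within a cluster $X$ of volume more than $B$, first list the units below its children of volume more than $B$. Then list its children that are units, so that each is within distance $8r_X$ of an earlier unit. By the definition of a cluster this is possible, except for the first child when all children of $X$ are units. We call that child a *leader*. In this case the children of $X$ have total volume at least $W(X)/3>B/3$. So there are $O(k)$ leaders.

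In this order we define the *ear* of each unit $Y$. For a leader it is $T_Y$. Otherwise, follow a shortest path from $Y$ to an earlier unit until it first meets an earlier ear, which we call the parent. The ear of $Y$ consists of $T_Y$ and the vertices of the path before this meeting point.

The ear of $Y$ is connected, avoids $H$ and has at most $33W(Y)$ vertices. It meets its parent or is adjacent to it. The sets $T_Y$ are disjoint, and so are the added paths, so each vertex lies in at most two ears.

**Dispersion.** Let $D'$ be the union of all districts and ears. Give the representative of each unit $Y$ the weight $1+W(Y)$, and all other vertices the weight 1. Use the threshold $2B$. The anchors are the districts and the ears of leaders and of rich units. There are $O(k)$ anchors, and the total weight is $O(kB)$. We show that $D'$ is $O(1)$-dispersed.

Fix $Z$, and call the light anchor-free components of $G[D'\setminus Z]$ *bad*. A district that meets a bad component must meet $Z$. There are at most $2|Z|$ such districts. They contain $O(B|Z|)$ vertices, and their old units have total volume $O(B|Z|)$.

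At most $2|Z|$ ears meet $Z$. Remove them from the forest given by the parent relation, and call the remaining subtrees *bundles*. Consider the bundles that meet a bad component. Each lies inside that component. Hence it has volume less than $2B$, contains no leader or rich unit, and hangs from an ear that meets $Z$. Its old units belong to the districts just counted. So the bundles in which old units hold at least half of the volume have total volume $O(B|Z|)$.

Now take the other such bundles that hang from one fixed ear. Suppose their new units had total volume at least $KB$. A minimal subfamily with this property has new volume at most $(K+2)B$, and total volume at most $2(K+2)B$. Together with the fixed ear, it forms a connected set in $G-H$ with at most
$$33(2K+5)B\le100KB$$
vertices and value at least $KB$. Then the greedy phase would not have stopped. So these bundles have total volume less than $2KB$ for each fixed ear.

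Thus the ears that meet bad components belong to units of total volume $O(B|Z|)$, and the bad components have total weight $O(B|Z|)$, as required.

Lemma 3.1 turns $D'$ into an $(O(k),O(B))$-cover of $S_H$. We combine it with the cover of Lemma 5.1 by Corollary 3.2.

**Theorem 5.4.** *In the setting of Section 2.1, if a terminal set has a $(k,B)$-cover, then an $(O(k),O(B))$-cover of it can be computed in polynomial time.*

## 6 Reducing the Number of Trees

### 6.1 Separated Regions

Fix a $(k,B)$-cover $\mathcal O$ of $S$, which is used only in the analysis. Let $H\subseteq V$, and let $U_1,\dots,U_m$ be disjoint subsets of $V\setminus H$. Let $S_j\subseteq S\cap U_j$, and suppose that $U_j$ contains every vertex within distance $B$ of $S_j$ in $G-H$.

Let $k_j$ be the number of sets of $\mathcal O$ that avoid $H$ and meet $S_j$. Let $n_1$ and $n_2$ be the numbers of indices with $k_j=1$ and with $k_j\ge2$. We guess $n_1$ and $n_2$. Our aim is to cover all but about $n_2$ of the sets $S_j$ without a constant factor loss in the number of trees.

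An *option* for $j$ is either to *defer* $j$, or to cover $S_j$ by disjoint connected subsets of $U_j\cup H$ of the following form. There is one set $A_h\ni h$ for each $h\in H$, with $A_h\cap H=\{h\}$. There is also at most one *extra set* in $U_j$, of size at most $49B$. The vector of an option consists of the loads $|A_h|-1$ and two indicators, for using an extra set and for deferring.

We construct an oracle for Lemma 2.3, whose objects are choices of one option for every $j$. Let $p(h),q_1,q_2$ be the prices. By scaling them all, assume that they are multiples of $B$.

Split each set of $\mathcal O$ that meets $H$ into connected sets with one vertex $h\in H$ each, and remove $h$. Give each remaining component the price $p(h)$ per vertex. The components that meet $S_j$ lie in $U_j$. Let $P_j$ be their total price. Then $\sum_jP_j\le Bp(H)$.

- If $k_j=0$, apply Lemma 4.1 in $G[U_j\cup H]$ with roots $H$. The loads have price at most $24P_j$.
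- If $k_j=1$ and $P_j>0$, use an additional root $v$ of price $P_j/B$ in the set counted by $k_j$. A forest of price at most $2P_j$ exists, so we find one of price at most $48P_j$. The set of $v$ has at most $48B+1$ vertices and is the extra set.
- If $k_j=1$ and $P_j=0$, use $v$ as the only root in $G[U_j]$. This gives an extra set and zero loads.

The oracle tries all three constructions, with all vertices $v$ and all integer root prices up to $p(H)$. It also considers deferring, and takes the cheapest option for each $j$. The total price is at most $48Bp(H)+q_1n_1+q_2n_2$.

Lemma 2.3 gives distributions on the options in which each $h$ has expected total load at most $48B+1$. The expected numbers of extra sets and of deferred indices are at most $n_1+1$ and $n_2+1$. Replace every option whose loads sum to more than $B$ by deferring. The expected number of replacements is at most $49|H|$.

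Multiply the indicators by $B$ and apply Lemma 2.2 with $\Delta=2B$. Finally, for each $h$, unite the chosen sets $A_h$.

**Lemma 6.1.** *Given $n_1$ and $n_2$, one can compute in polynomial time an index set $J$ with $|J|\le n_2+49|H|+3$ and an $(n_1+|H|+3,\,O(B))$-cover of $\bigcup_{j\notin J}S_j$.*

### 6.2 The Improvement Step

Let $\beta$ and $q$ be integer constants, fixed below, and put $\lambda=q(\beta+4)B$. Suppose we have a cover $\mathcal T$ of $S$ by exactly $k+\sigma$ disjoint connected sets of size at most $\beta B$, where $\sigma\ge1$ and each member contains a terminal. We will find either a $(k,O(\lambda))$-cover or a $(k+\sigma-1,\beta B)$-cover.

**Grouping.** Start a new run of the insertion procedure, with threshold $\lambda$ and $\eta=1$. A member of $\mathcal T$ is *free* if it avoids $H$ and has not been *used*. Link two free members if their distance in $G-H$ is at most $4B$.

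While the resulting graph has a component with at least $q$ members, take $q$ members that are connected in it, and join them by $q-1$ paths of length at most $4B$ in $G-H$. This set has at most $\lambda$ vertices. Insert it, adding total weight $\lambda$ and at least 1 at each vertex, and mark the $q$ members as used.

Suppose this stops after $b$ insertions. By Lemma 3.3, $|H|\le b$, and the used members have a $(2b,O(\lambda))$-cover $\mathcal P$. At most $b$ members meet $H$.

Let $C_1,\dots,C_m$ be the unions of the free members in the components of the final link graph. Let $U_j$ consist of the vertices within distance $2B$ of $C_j$ in $G-H$. The sets $U_j$ are disjoint. Each component has fewer than $q$ members, so $C_j$ extends to a connected set $\widehat C_j\subseteq U_j$ of size at most $\lambda$. Put
$$S_j=S\cap C_j,\qquad S'_j=\{s\in S\setminus H:d(s,C_j)\le B\}.$$
Both families satisfy the assumption of Section 6.1. A set of $\mathcal O$ that avoids $H$ meets at most one $S'_j$. If it meets $S_j$, then all its terminals belong to $S'_j$.

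If $b=0$, then $H=\emptyset$ and hence $m\le k$. The sets $\widehat C_j$ then form a $(k,\lambda)$-cover. So assume $b\ge1$.

For each $j$, select one set of $\mathcal O$ that avoids $H$ and meets $S_j$, if there is one. Write the number of selected sets as $k-\kappa$, and guess $\kappa$. At most $\kappa$ sets of $\mathcal O$ are not selected.

We form three covers of $S$. Each is obtained by Corollary 3.2 from a family in which every vertex lies in at most four sets.

**Cover 1.** Take $\mathcal P$ and the members that were not used. This gives at most $k+\sigma-(q-2)b$ sets of size $O(\lambda)$.

**Cover 2.** Apply Lemma 6.1 to the sets $S_j$. Here $n_1+n_2=k-\kappa$. Add the sets $\widehat C_j$ for $j\in J$, the cover $\mathcal P$, and the members that meet $H$. This gives at most $k-\kappa+59b$ sets of size $O(\lambda)$.

**Cover 3.** Apply Lemma 6.1 to the sets $S'_j$. Here $n_1\le k$. Moreover $n_2\le\kappa$, because each index counted by $n_2$ has its own unselected set. Thus $|J|\le\kappa+52b$.

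Every terminal that is still uncovered lies in an unselected set or in the selected set of an index in $J$. So these terminals have a $(2\kappa+52b,B)$-cover, and we cover them by Theorem 5.4. This gives $k+O(\kappa+b)$ sets of size $O(B)$.

**Choice of constants.** Cover 3 contains no set taken from $\mathcal T$ or $\mathcal P$, and its constants depend on neither $\beta$ nor $q$. Choose $\beta$ so that the sets of Cover 3 and of Theorem 5.4 have at most $\beta B$ vertices.

If Cover 1 or Cover 2 has at most $k$ sets, we are done. Otherwise $\sigma>(q-2)b$ and $\kappa<59b$. Then Cover 3 has at most $k+c_0b$ sets, for an absolute integer constant $c_0$. With $q=c_0+2$ this is less than $k+\sigma$.

The complete algorithm is as follows.

**Algorithm Disjoint-Tree-Cover**

**Input:** $G=(V,E)$, costs $c\ge0$, $S\subseteq V$, $k$

1. Guess $L$ and construct the unweighted instance of Section 2.1.
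2. Compute a cover $\mathcal T$ by Theorem 5.4.
3. Discard the members of $\mathcal T$ without terminals. If more than $k$ members remain, replace $\mathcal T$ by the result of the improvement step and repeat Step 3.
4. **Return** the corresponding trees of the original graph.

Each improvement step either finishes with a $(k,O(\lambda))$-cover, or reduces the number of sets while keeping the size bound $\beta B$. So there are $O(k)$ steps. Since $\lambda=O(B)$, we have proved our main result.

**Theorem 6.2.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. Given a feasible instance of the Disjoint $k$-Tree Cover Problem on an undirected graph with nonnegative rational edge costs, the algorithm returns at most $k$ vertex-disjoint trees that cover all terminals, each of cost at most $C\cdot OPT$. In particular, the Min-Max Balanced Spanning Forest Problem has a constant factor approximation on general graphs.*

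## 7 Remarks

Theorem 6.2 also holds, with ratio $2C$, if the cost of a tree includes nonnegative weights $w(s)$ of its terminals. Attach $2k$ new terminal leaves to each terminal $s$, by edges of cost $w(s)/(2k)$. At most $k$ leaves can form trees of their own, so the tree of $s$ pays at least $w(s)/2$. Vertex and edge weights can thus be combined when $S=V$.

The constant $C$ is very large, and we have not tried to optimize it. Our proof does not cover the variant in which each tree must contain a prescribed root.
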